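# Communication Efficient Learning with Nonsmooth Convex Losses: The Optimal Rate for Every Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Large data sets are routinely divided among machines that can afford only a few rounds of communication. For smooth and strongly convex problems, a few rounds are known to recover the accuracy of the pooled data. For general convex Lipschitz losses, the accuracy attainable in a few rounds has remained open. We determine it for $m$ machines that each hold $n$ independent observations in dimension $d\le n$. For every fixed number $R$ of rounds, and $d$ at least polylogarithmic, the minimax excess risk is

$$
\frac1{\sqrt{mn}}+\frac1{\sqrt n}\Big(\frac dn\Big)^{(1-2^{-R})/2}
$$

up to logarithmic factors. Thus $R$ rounds pool the data of about $(n/d)^{1-2^{-R}}$ machines. Our algorithm samples from a gradient-corrected local loss, and each machine sends two vectors per round. The lower bound holds for arbitrary randomized protocols, even with messages of polynomial length. We also show that polynomially many rounds are needed once $m$ exceeds $n/d$ by a polynomial factor and $d$ is polynomially large.

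## 1 Introduction

Many estimators in statistics and machine learning minimize a loss that is convex and Lipschitz but not differentiable. Examples include support vector machines, quantile regression and geometric medians. On a single machine these two properties are enough: $N$ observations give excess risk of order $N^{-1/2}$ for every distribution and in every dimension.

When the observations are divided among machines, the number of communication rounds becomes a main cost. Averaging local estimators takes one round and works under smoothness assumptions [21]. Iterative methods use global gradients together with the curvature of a local loss [9, 18, 22], or with local variance reduction [10]. They can tolerate many more machines. The loss may be nondifferentiable if the population risk remains smooth and strongly convex near its minimizer [5].

Much less is known without such regularity. Arjevani and Shamir [1] proved lower bounds for a restricted class of algorithms, on instances that do not arise from randomly divided data. They described the attainable performance for related nonsmooth local losses as "wide open". They also asked for multi-round lower bounds that place no structural assumption on the algorithm.

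We answer both questions for i.i.d. data and any constant or polylogarithmic number of rounds. To our knowledge, no protocol with a bounded number of rounds and vector-sized messages was known to improve polynomially on one machine for this class of losses, once $d$ exceeds $\log N$. Our results have four main features:

1. The algorithm needs only convexity and a Lipschitz bound. Each machine sends $O(d\log N)$ bits per round.
2. It attains the centralized rate in $R$ rounds for up to about $(n/d)^{1-2^{-R}}$ machines. This is $(n/d)^{1/2}$ for one round and $(n/d)^{3/4}$ for two.
3. Every one of these exponents is optimal among all protocols, even with unlimited local computation and much longer messages.
4. The limit $m\approx n/d$ is a sharp threshold. About $\log_2\log_2 n$ rounds are necessary and sufficient at the threshold, and polynomially many are necessary beyond it.

Section 2 defines the problem and reviews earlier work. Section 3 presents the algorithm, and Section 4 states the upper and lower bounds. Section 5 gives consequences and examples, and Section 6 concludes. The proofs follow the references.

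## 2 Related work

There are $N=mn$ independent observations from an unknown distribution $P$, and each of $m$ machines stores $n$ of them. The parameter space $\Theta$ is the Euclidean unit ball of $\mathbb R^d$. For a known loss $f(x,z)$, the risk is $F(x)=\mathbb E_{z\sim P}f(x,z)$.

We use the communication model of [1]. In each of $R$ rounds, all machines simultaneously broadcast a string of $B$ bits. A message may be any function of the sender's data, the earlier messages, and private or shared randomness. After the last round, machine 1 computes $\hat x\in\Theta$ from the messages and its own data. The minimax excess risk is

$$
\mathcal E_R=\mathcal E_R(m,n,d,B)=\sup_f\ \inf_{\text{protocols}}\ \sup_P\ \Big(\mathbb E F(\hat x)-\min_\Theta F\Big),
$$

where $f$ ranges over losses that are convex and $1$-Lipschitz in $x$.

The closest algorithms are the surrogate loss methods of Shamir, Srebro and Zhang [18] and Jordan, Lee and Yang [9]. Write

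$$
D_z(y,w)=f(y,z)-f(w,z)-\langle\nabla f(w,z),y-w\rangle
$$

for the Bregman divergence of one observation, and let $D_F=\mathbb E D_z$. For any point $w$,

$$
F(y)=F(w)+\langle\nabla F(w),y-w\rangle+D_F(y,w).
$$

One round gives an estimate $g$ of $\nabla F(w)$ from all machines. The last term is estimated from a local sample $S$. Up to an additive constant, this gives the surrogate

$$
\langle g,y\rangle+\frac1{|S|}\sum_{z\in S}D_z(y,w).\tag{1}
$$

These methods minimize (1), possibly with a proximal term, and their statistical analysis compares local and global Hessians. Saparbayeva, Zhang and Lin [16] form the surrogate on a different machine in each iteration. We also renew the data in the surrogate at each iteration.

For general convex Lipschitz losses, the available methods use polynomially many rounds. Palenzuela et al. [14] reach accuracy $\epsilon$ in $O(1/\epsilon)$ rounds. The accelerated method of Lee et al. [10], applied to a smoothed and regularized loss with condition number of order $N$, uses about $\sqrt m$ rounds. For one round and nonconvex Lipschitz losses, Sharifnassab et al. [19] obtain a rate governed by $n^{-1/2}(mB)^{-1/d}$. Its gain over one machine disappears when $d\ge\log(mB)$.

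The closest lower bound is the following.

**Theorem 1 (Arjevani and Shamir [1]).** *Let $m$ be even, and consider an algorithm satisfying the linear span assumption of [1]. In sufficiently large dimension there are convex $1$-Lipschitz local functions on the unit ball whose average the algorithm cannot minimize to a small accuracy $\epsilon$ in fewer than $1/(8\epsilon)-2$ rounds.*

These local functions are unrelated, so the theorem does not cover i.i.d. data. The lower bounds in [10, 13, 20] concern first-order algorithms or oracle models, and do not cover arbitrary messages.

Our proofs use several earlier ideas. Carmon, Livni and Yehudayoff [4] exploited the nonnegativity of Bregman divergences to compare their empirical and population values multiplicatively. Gopi, Lee and Liu [8] proved the privacy of regularized Gibbs sampling, and privacy is known to imply generalization [6]. Our lower bound combines pointer chasing [12], hidden biased coordinates [3, 17], chains of convex functions [11], and losses indexed by a code [7]. Exponents involving $2^{-R}$ also occur in batched bandits [15].

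## 3 Parallel learning with nonsmooth losses

To avoid choosing subgradients, we first replace $f$ by

$$
\min_{y\in\Theta}\{f(y,z)+H(x-y)\},\qquad
H(v)=\begin{cases}N\|v\|^2/2,&\|v\|\le 1/N,\\ \|v\|-1/(2N),&\text{otherwise.}\end{cases}
$$

This Moreau envelope is convex and $1$-Lipschitz, and its gradient is $N$-Lipschitz. On $\Theta$ it lies between $f-1/(2N)$ and $f$. In the algorithm and its analysis, $f$ denotes the envelope. The smoothness constant is used only to control rounding.

We make three changes to (1).

First, we multiply the local divergence by $1+\varepsilon$. Since divergences are nonnegative, this margin will absorb most of their sampling error.

Second, we draw a point from a Gibbs distribution of the surrogate. A draw depends so weakly on each observation that its empirical divergence controls its population divergence.

Third, each machine evaluates its gradient at its own current point $w_j$. No round is then spent on agreeing on a common point.

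The resulting surrogate and distribution are

$$
\tilde F_S(y)=\langle g,y\rangle+\frac{1+\varepsilon}{|S|}\sum_{z\in S}\frac1m\sum_{j=1}^m D_z(y,w_j),\tag{2}
$$

$$
\nu_S(dy)\propto\exp\Big(-\frac{\tilde F_S(y)}T-\frac d2\|y\|^2\Big)\mathbf 1_\Theta(y)\,dy,
\qquad T=\frac{24\sqrt\ell}{\varepsilon|S|\sqrt d},\qquad \ell=\ln(en).\tag{3}
$$

The distribution $\nu_S$ is log-concave.

Put $\rho=\sqrt{d\ell/n}$. If $n<256$ or $\rho>1$, we run the algorithm with $R=0$. Otherwise we replace $R$ by $\min\{R,\lceil\log_2\log_2n\rceil\}$. For $1\le r\le R$, set

$$
\varepsilon_r=\tfrac12\rho^{2^{-r}},\qquad t_r=\Big\lfloor\frac n{8(R-r+1)^2}\Big\rfloor .
$$

Machine $j$ sets aside an initial batch of size $t_0=\lceil n/2\rceil$, and batches $G_{jr},S_{jr}$ of size $t_r$ for each round. These can all be disjoint, since $2\sum_r t_r<0.42n$. To *round* a vector, move each coordinate toward zero to a multiple of $1/(N^2\sqrt d)$.

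> **Algorithm 1: Iterated surrogate sampling**
>
> 1. Each machine $j$ runs one pass of projected stochastic gradient descent on its initial batch, starting at $0$ with step size $t_0^{-1/2}$. It lets $y_j^0$ be a uniformly random one of the $t_0$ query points.
> 2. For $r=1,\dots,R$, each machine $j$ does the following.
>    - Round $y_j^{r-1}$ to obtain $w_j$.
>    - Round $t_r^{-1}\sum_{z\in G_{jr}}\nabla f(w_j,z)$ to obtain $g_j$.
>    - Broadcast $(w_j,g_j)$, and compute $g=m^{-1}\sum_i g_i$.
>    - Draw $y_j^r$ from (3), with $S=S_{jr}$ and $\varepsilon=\varepsilon_r$.
> 3. Machine 1 returns $y_1^R$.

Each message fits in $B_0=2d\lceil\log_2(2N^2\sqrt d+1)\rceil$ bits.

## 4 Convergence rates and their optimality

We impose only the conditions of Section 2:

1. The parameter space is the unit ball of $\mathbb R^d$.
2. The loss is measurable in $z$, and is convex and $1$-Lipschitz in $x$.
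3. The observations are independent and identically distributed.

Subtracting $f(0,z)$ does not affect excess risks, so we may assume that the risk is finite. Below, $c$ and $C$ are positive absolute constants.

**Theorem 2.** *For all $m,n,d\ge1$ and $R\ge0$, Algorithm 1 uses at most $R$ rounds with messages of $B_0$ bits, and*

$$
\mathbb EF(\hat x)-\min_\Theta F\le C\left[\frac1{\sqrt{mn}}+\frac1{\sqrt n}\Big(\frac{d\ln(en)}n\Big)^{(1-2^{-R})/2}\right].
$$

For the lower bound, write

$$
\Psi_R=\frac1{\sqrt n}\Big(\frac dn\Big)^{(1-2^{-R})/2}=\frac{\sqrt d}n\Big(\frac nd\Big)^{2^{-R-1}},
\qquad \Lambda=\ln(4mRB).
$$

**Theorem 3.** *Let $R,B\ge1$ and $d\le n$.*

*(a) If $d\ge CR\Lambda$ and $(n/d)^{2^{-R}}\ge C\Lambda$, then*

$$
\mathcal E_R\ge c\Big(\frac1{\sqrt{mn}}+\frac{\Psi_R}{R\sqrt\Lambda}\Big).
$$

*(b) If $d\ge CR^3\Lambda^4$, then*

$$
\mathcal E_R\ge c\Big(\frac1{\sqrt{mn}}+\frac{\Psi_R}{R^2\Lambda^3}\Big).
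$$

Suppose $B\ge B_0$, and suppose $R$ and $\log B$ are at most polylogarithmic in $N$. Then Theorems 2 and 3(b) determine $\mathcal E_R$ up to polylogarithmic factors for every $d$ between a polylogarithm and $n$. Since $\mathcal E_R$ is nondecreasing in $d$, the rate for $d>n$ is then $n^{-1/2}$ up to such factors.

Both proofs rest on the same recursion. In the algorithm, an error $a$ becomes roughly $\varepsilon a+\sqrt d/(\varepsilon n)$ after one round. The best $\varepsilon$ gives $(a\sqrt d/n)^{1/2}$. In the lower bound, observations of a given type carry a bias too small for one machine to exploit. The bias points to the place where a rarer type must be examined. If a machine sees about $\lambda$ observations of one type, it sees about $\sqrt\lambda$ of the next, and each type costs one round.

## 5 Consequences and examples

### 5.1 The number of rounds needed for the centralized rate

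**Corollary 4.** *Fix $\alpha\in(0,1)$ and $\beta>0$. Let $n\to\infty$ with $d=\lfloor n^\alpha\rfloor$ and $B_0\le B\le n^{O(1)}$.*

1. *If $m=\lfloor n^\beta\rfloor$ and $\alpha+\beta<1$, the least number of rounds giving excess risk $N^{-1/2+o(1)}$ is exactly*
$$
\Big\lceil\log_2\frac{1-\alpha}{1-\alpha-\beta}\Big\rceil .
$$
2. *If $m=\lfloor n/(d\ln(en))\rfloor$, then $(1+o(1))\log_2\log_2n$ rounds are necessary and sufficient for excess risk $O(N^{-1/2})$.*
3. *If $m=\lfloor n^\beta\rfloor$ and $\alpha+\beta>1$, excess risk $N^{-1/2+o(1)}$ requires at least $n^{\min\{\alpha/3,\,(\alpha+\beta-1)/4\}-o(1)}$ rounds.*

*Proof.* For fixed $R$, we have $\Psi_R\le N^{-1/2+o(1)}$ exactly when $\beta\le(1-\alpha)(1-2^{-R})$. With no rounds the risk is of order $n^{-1/2}$. This proves the first claim.

In the second case, Theorem 2 with $R=\lceil\log_2\log_2n\rceil$ gives the upper bound. If $R\le(1-\tau)\log_2\log_2n$ for a fixed $\tau>0$, then $(n/d)^{2^{-R-1}}$ exceeds every power of $\log n$. Theorem 3(b) gives the lower bound.

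In the third case, take $R=\lfloor n^\tau\rfloor$ with $\tau>0$ below the stated minimum. Theorem 3(b) applies. Since $\Psi_R\ge\sqrt d/n$, it gives $\mathcal E_R\ge n^{\alpha/2-1-2\tau-o(1)}$, which exceeds $N^{-1/2}$ by a power of $n$. ∎

### 5.2 Medians, quantiles and support vector machines

Theorem 2 applies to the geometric median loss $\|x-z\|$. It also applies to the quantile and hinge losses when the covariates have norm at most one. In each case, one round attains the rate $N^{-1/2}$ if $m\le\sqrt{n/(d\ell)}$, and two rounds do so if $m\le(n/(d\ell))^{3/4}$. The data may have atoms, the design may be singular, and the minimizer need not be unique.

Theorem 3 concerns the worst convex loss. These particular losses may admit faster protocols.

## 6 Conclusion

We have determined, up to logarithmic factors, the minimax risk of distributed convex Lipschitz learning for any constant or polylogarithmic number of rounds. Two vectors per machine and round achieve what arbitrary messages of polynomial length can achieve. Each round halves the remaining gap in the exponent, until about $n/d$ machines have been pooled.

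Two regimes are not settled here. Beyond the threshold, we show that polynomially many rounds are necessary but do not determine the exponent. Our lower bounds also do not cover dimensions below the logarithmic thresholds of Theorem 3.

## Proof of Theorem 2

Passing to the envelope changes the excess risk by at most $1/(2N)$, so we work with the envelope throughout. Let $x^*$ minimize $F$ on $\Theta$, and define

$$
V(y)=\langle\nabla F(y),y-x^*\rangle=\big(F(y)-F(x^*)\big)+D_F(x^*,y).
$$

Both terms on the right are nonnegative on $\Theta$, so $V$ bounds each of them. The function $V$ is $3N$-Lipschitz on $\Theta$.

For the next two lemmas, fix $w_1,\dots,w_m\in\Theta$, a vector $g$, and $\varepsilon\in(0,1]$. Let $S=(z_1,\dots,z_t)$ be an i.i.d. sample from $P$ with $t\le n$, and draw $y\sim\nu_S$. Put

$$
\Delta(y,z)=\frac1m\sum_jD_z(y,w_j),\qquad \bar\Delta(y)=\mathbb E_z\Delta(y,z).
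$$

On $\Theta$, each divergence $D_z$ lies in $[0,4]$, and $\Delta(\cdot,z)$ is convex and $2$-Lipschitz.

**Lemma 1.** *Let $h(y,z)\in[0,8]$ be measurable, and let $\bar h(y)=\mathbb E_zh(y,z)$. Then*

$$
\mathbb E\bar h(y)\le(1+\varepsilon)\,\mathbb E\frac1t\sum_{i=1}^th(y,z_i)+\frac8n .
$$

*Proof.* We use a standard consequence of the logarithmic Sobolev inequality [2]. If a probability measure on a convex set has density $e^{-U}$, where $U$ is $d$-strongly convex, then every $L$-Lipschitz function $\psi$ satisfies

$$
\ln\mathbb E e^{a(\psi-\mathbb E\psi)}\le \frac{a^2L^2}{2d}\qquad\text{for all }a\in\mathbb R.\tag{4}
$$

Let $S'$ be obtained from $S$ by replacing $z_i$ with an independent copy. Write $\nu=\nu_S$ and $\nu'=\nu_{S'}$. Then $\nu'\propto e^\psi\nu$ for a function $\psi$ that is $8/(tT)$-Lipschitz. Set

$$
\tau=\frac8{tT\sqrt d}=\frac\varepsilon{3\sqrt\ell}.
$$

Applying (4) to $\nu'$ with $a=-1$ gives

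$$
\frac{d\nu'}{d\nu}=e^\psi\,\mathbb E_{\nu'}e^{-\psi}\le\exp\big(\psi-\mathbb E_{\nu'}\psi+\tau^2/2\big).
$$

By (4) and Chernoff's bound, the event $\psi-\mathbb E_{\nu'}\psi>\varepsilon/2$ has $\nu'$-probability at most $e^{-\varepsilon^2/(8\tau^2)}\le1/n$. Outside this event, the density ratio is at most $e^{\varepsilon/2+\varepsilon/18}\le2^\varepsilon\le1+\varepsilon$. Hence

$$
\int h(y,z_i)\,\nu'(dy)\le(1+\varepsilon)\int h(y,z_i)\,\nu(dy)+\frac8n .
$$

The sample $S'$ has the law of $S$ and is independent of $z_i$. The left side therefore has expectation $\mathbb E\bar h(y)$. Averaging over $i$ proves the lemma. ∎

**Lemma 2.** *Let $\bar g=m^{-1}\sum_j\nabla F(w_j)$. Then*

$$
\mathbb EV(y)\le\frac\varepsilon m\sum_jV(w_j)+\frac{38\sqrt{d\ell}}{\varepsilon t}+2\|g-\bar g\|.
$$

*Proof.* Let $U(y)=\tilde F_S(y)/T+d\|y\|^2/2$. The field $(y-x^*)e^{-U(y)}$ has nonnegative outward flux through the unit sphere. The divergence theorem gives

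$$
\mathbb E_{\nu_S}\langle\nabla U(y),y-x^*\rangle\le d.
$$

Since $\langle y,y-x^*\rangle\ge-1/4$, it follows that

$$
\mathbb E\langle\nabla\tilde F_S(y),y-x^*\rangle\le\frac54dT=\frac{30\sqrt{d\ell}}{\varepsilon t}.\tag{5}
$$

The functions $\Delta(\cdot,z)$ and $f(\cdot,z)$ differ by an affine function, so they have the same Bregman divergence. Thus

$$
\langle\nabla\Delta(y,z),y-x^*\rangle=h(y,z)-\Delta(x^*,z),
\qquad h(y,z):=\Delta(y,z)+D_z(x^*,y)\in[0,8].
$$

By Lemma 1, the left side of (5) is at least

$$
\mathbb E\big[\langle g,y-x^*\rangle+\bar\Delta(y)+D_F(x^*,y)\big]-(1+\varepsilon)\bar\Delta(x^*)-\frac8n .
$$

We have $\bar\Delta(y)-\bar\Delta(x^*)=F(y)-F(x^*)-\langle\bar g,y-x^*\rangle$. The last display therefore equals

$$
\mathbb EV(y)+\mathbb E\langle g-\bar g,y-x^*\rangle-\varepsilon\bar\Delta(x^*)-\frac8n .
$$

Finally, $\|y-x^*\|\le2$, $\bar\Delta(x^*)\le m^{-1}\sum_jV(w_j)$, and $8/n\le8\sqrt{d\ell}/(\varepsilon t)$. ∎

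We now follow the iterations. Let $V_r=\max_j\mathbb EV(y_j^r)$.

The query points $x_i$ of projected gradient descent satisfy the regret bound [23]

$$
\sum_{i=1}^{t_0}\langle\nabla f(x_i,z_i),x_i-x^*\rangle\le\sqrt{t_0}.
$$

Each $x_i$ is independent of $z_i$, so $V_0\le t_0^{-1/2}\le2/\sqrt n$. This proves the theorem if $\rho>1$ or $n<256$, because $\rho\ge1/16$ in both cases.

Suppose next that $\rho\le1$, $n\ge256$ and $R\le\lceil\log_2\log_2n\rceil$. Then $n\ge8R^2$, so $t_r\ge n/(16k^2)$ with $k=R-r+1$.

Rounding keeps a vector in the unit ball and moves it by at most $N^{-2}$. It therefore changes $V$ by at most $3/N$. The batches $G_{jr}$ are independent of one another and of the points $w_1,\dots,w_m$ of round $r$. Hence

$$
\mathbb E\|g-\bar g\|\le(mt_r)^{-1/2}+N^{-2}\le \frac{4k}{\sqrt N}+N^{-2}.
$$

Each batch $S_{jr}$ is independent of these points and of $g$. We may apply Lemma 2 conditionally, and obtain

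$$
V_r\le\varepsilon_rV_{r-1}+\frac{608k^2\sqrt{d\ell}}{\varepsilon_rn}+\frac{12k}{\sqrt N}.
$$

Put $a_r=n^{-1/2}\rho^{1-2^{-r}}$ and $\bar a_r=a_r+N^{-1/2}$. Our choice of $\varepsilon_r$ gives

$$
\varepsilon_r\bar a_{r-1}\le\frac{\bar a_r}2,\qquad \frac{\sqrt{d\ell}}{\varepsilon_rn}=2a_r .
$$

Consequently

$$
\frac{V_r}{\bar a_r}\le\frac12\,\frac{V_{r-1}}{\bar a_{r-1}}+1216(R-r+1)^2,
\qquad\text{and so}\qquad
\frac{V_R}{\bar a_R}\le2+1216\sum_{k\ge1}k^22^{1-k}\le C .
$$

This is the claimed bound.

If the given $R$ exceeds $R'=\lceil\log_2\log_2n\rceil$, the algorithm runs for $R'$ rounds. Since $\rho\ge n^{-1/2}$, we have $a_{R'}\le\sqrt2\,\rho/\sqrt n\le\sqrt2\,a_R$. The theorem follows. ∎

## Proof of Theorem 3

The term $N^{-1/2}$ is the classical two-point bound. Take $f(x,z)=zx_1$, where $z\in\{-1,1\}$ has mean $\pm1/(4\sqrt N)$. The two laws of the full sample have total variation distance at most $1/2$. Choosing the wrong sign of $x_1$ costs at least $1/(4\sqrt N)$. Thus $\mathcal E_R\ge c/\sqrt N$.

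It remains to prove the terms involving $\Psi_R$. We first prove a communication lower bound for a hidden path, then embed the path in a convex problem, and finally choose the parameters.

### A hidden path

Fix a finite alphabet $\mathcal A$ and an integer $W\ge1$. Put

$$
\mathcal S=\mathcal A^W,\qquad M=|\mathcal S|,\qquad K=(R+1)W.
$$

Let $\sigma_1,\dots,\sigma_K$ be independent and uniform on $\mathcal A$, and let $\sigma_k$ be a fixed symbol for $k\le0$. The *state* at level $k$ is $s_k=(\sigma_{k-W+1},\dots,\sigma_k)$.

Machine $j$ holds an array $Y_j=(Y_{jk}(v))_{1\le k\le K,\,v\in\mathcal S}$ with entries in finite sets. Given $\sigma$, all entries of all arrays are independent. The entry $Y_{jk}(v)$ has a fixed law $Q_{jk}$ unless $v=s_{k-1}$. That entry is *planted*: it has density $L_{jk}(\cdot\mid\sigma_k)$ with respect to $Q_{jk}$. Define

$$
\chi_{jk}=\max_{a\in\mathcal A}\mathbb E_{Q_{jk}}L_{jk}(\cdot\mid a)^2\ge1 .
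$$

**Lemma 3.** *Suppose that $M\ge(4mKB)^{32}$ and*

$$
\prod_{k\in I}\chi_{jk}\le M^{1/6}\quad\text{for every }j\text{ and every set }I\text{ of }W\text{ consecutive levels.}\tag{6}
$$

*Then, after any $R$-round protocol, machine 1 guesses $s_K$ with probability at most $1/10$.*

*Proof.* By averaging over its randomness, we may assume that the protocol is deterministic. Let $P_{jk}^\sigma$ be the law of $Y_j$ when only levels $1,\dots,k$ are planted. It depends only on $\sigma_{\le k}$. The true law is $P_{jK}^\sigma$.

In Steps 1 and 2, we fix $\sigma_{\le k_0}$ for some $k_0\ge0$ and take $k\ge k_0+W$. The remaining symbols are random.

*Step 1: one machine cannot guess a later state.* We claim that if $Y_j\sim P_{jk}^\sigma$, then every function $\hat s$ satisfies

$$
\Pr\big(\hat s(Y_j)=s_k\big)\le M^{-5/12}.\tag{7}
$$

Condition further on $\sigma_{\le k-W}$. Under $P_{j,k-W}^\sigma$, the array is independent of the uniform state $s_k$, so the guess succeeds with probability $1/M$. For each $\sigma$, the density of $P_{jk}^\sigma$ with respect to $P_{j,k-W}^\sigma$ is a product of $W$ independent factors. Its second moment is at most $M^{1/6}$ by (6). The Cauchy–Schwarz inequality gives (7).

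*Step 2: a short message barely depends on the next planted entry.* Let $k<K$, and let $\phi(Y_j)$ take at most $2^{RB}$ values. We claim that

$$
\mathbb E_\sigma\sum_a\big|P_{j,k+1}^\sigma(\phi=a)-P_{jk}^\sigma(\phi=a)\big|\le\sqrt{2RB}\,M^{-1/8}.\tag{8}
$$

Let $y$ denote levels $1,\dots,k$ of the array. It has the same law under the two measures. Under $P_{jk}^\sigma$, given $y$, the remaining entries are independent and their laws do not depend on $\sigma$.

Under this conditional law, let $I_v(y)$ be the mutual information, in nats, between $\phi$ and $Y_{j,k+1}(v)$. Independence of the entries gives $\sum_vI_v(y)\le RB$.

Still under this law, let $\mu$ be the distribution of $\phi$, and let $\mu_Z$ be its distribution given $Y_{j,k+1}(s_k)=Z$. Planting level $k+1$ changes $\mu$ to $\mathbb E_Z[L(Z)\mu_Z]$, where $Z\sim Q_{j,k+1}$ and $L=L_{j,k+1}(\cdot\mid\sigma_{k+1})$. The Cauchy–Schwarz and Pinsker inequalities give

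$$
\big\|\mathbb E_Z[L(Z)\mu_Z]-\mu\big\|_1
\le\mathbb E_Z\big[L(Z)\|\mu_Z-\mu\|_1\big]
\le\sqrt{2M^{1/6}I_{s_k}(y)} .
$$

Applying (7) to the most likely value of $s_k$ given $y$, we find

$$
\mathbb EI_{s_k}(y)\le RB\;\mathbb E\max_v\Pr(s_k=v\mid y)\le RB\,M^{-5/12}.
$$

Averaging over $y$ and $\sigma$ and using Jensen's inequality proves (8).

*Step 3: interaction.* Given a transcript, let $A_j^r$ be the set of arrays on which machine $j$ would send its first $r$ recorded messages when shown the earlier recorded rounds. The set $A_j^0$ contains all arrays. If the arrays are independent with laws $P_j$, the first $r$ rounds of the transcript have probability $\prod_jP_j(A_j^r)$.

Put $\eta=1/(mK)$. Call $(j,k)$ *bad in round $r$* if $rW\le k<K$ and

$$
P_{j,k+1}^\sigma(A_j^r)>e^\eta P_{jk}^\sigma(A_j^r).
$$

No pair is bad in round $0$. If no pair is bad in round $r$, then

$$
P_{jK}^\sigma(A_j^r)\le e^{1/m}P_{j,rW}^\sigma(A_j^r)\qquad\text{for all }j.\tag{9}
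$$

Let $E_{rjk}$ be the event that no pair is bad in round $r-1$ and that $k$ is the largest level for which $(j,k)$ is bad in round $r$. If any pair is ever bad, one of these events occurs.

The event $E_{rjk}$ is determined by $\sigma$, the first $r-1$ rounds, and the message of machine $j$ in round $r$. Put $k_0=(r-1)W$. By (9) and the maximality of $k$, each such outcome in $E_{rjk}$ has probability

$$
\Pr(\sigma)\,P_{jK}^\sigma(A_j^r)\prod_{i\ne j}P_{iK}^\sigma(A_i^{r-1})
\le e\,\Pr(\sigma)\,P_{j,k+1}^\sigma(A_j^r)\prod_{i\ne j}P_{ik_0}^\sigma(A_i^{r-1}).
$$

Apart from the factor $e$, the right side is the probability of the same outcome in a hybrid experiment. In it, machine $j$ is planted through level $k+1$, and all other machines are planted through level $k_0$.

In the hybrid experiment, condition on $\sigma_{\le k_0}$ and on the other machines' arrays. Given $\sigma_{\le k_0}$, those arrays are independent of $(\sigma_{>k_0},Y_j)$. The first $r$ messages of machine $j$ are now a fixed function $\phi(Y_j)$, and $A_j^r$ is the fiber of $\phi$ containing $Y_j$. A fiber $A$ that makes $(j,k)$ bad satisfies

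$$
P_{j,k+1}^\sigma(A)\le\frac2\eta\big(P_{j,k+1}^\sigma(A)-P_{jk}^\sigma(A)\big),
$$

because $1-e^{-\eta}\ge\eta/2$. Summing over these fibers and using (8) gives

$$
\Pr(E_{rjk})\le 2e\,mK\sqrt{2RB}\,M^{-1/8}.
$$

There are at most $RmK$ such events, and $R\le K$. The probability that any pair is ever bad is therefore at most $8(mKB)^4M^{-1/8}\le1/32$.

Finally, consider the outcomes of $\sigma$, the transcript and $Y_1$ for which no pair is bad in round $R$. Apply (9) to machines $2,\dots,m$. Each such outcome has at most $e$ times its probability in the experiment where these machines are planted only through level $RW$. In that experiment, condition on $\sigma_{\le RW}$ and on their arrays. The final guess is then a function of $Y_1$, so (7) applies with $k_0=RW$ and $k=K$.

The success probability is at most $1/32+eM^{-5/12}\le1/10$. ∎

### A convex problem that encodes the path

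Fix $\zeta\in(0,1/2]$, and let $b=\lceil4\zeta^{-2}\ln M\rceil$. By Hoeffding's inequality and a union bound, there are codewords $p(v)\in\{-1,1\}^b$, for $v\in\mathcal S$, such that

$$
|\langle p(v),p(v')\rangle|\le\zeta b\qquad\text{for }v\ne v'.
$$

Write $\delta(u,a)=1-\langle u,a\rangle/b$. If $u\in[-1,1]^b$ and $a$ is a sign vector, then $\delta(u,a)=\|u-a\|_1/b\in[0,2]$. For distinct codewords, $\delta$ lies in $[1-\zeta,1+\zeta]$.

Assume $d\ge Kb$, and put $J=\lfloor d/(Kb)\rfloor$. Among the coordinates of $u=\sqrt d\,x$, choose disjoint blocks $u_{ik}\in\mathbb R^b$, for $1\le i\le J$ and $1\le k\le K$. We call $i$ the *chain*. Set $u_{i0}=p(s_0)$, which is a known constant. Let $\Theta_0=[-d^{-1/2},d^{-1/2}]^d\subset\Theta$.

An observation is either empty or a triple $z=(i,k,\xi)$, with a *label* $(i,k)$ and a *table* $\xi:\mathcal S\to\{-1,1\}^b$. For a parameter $\kappa\in(0,1]$, define

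$$
h(x,z)=\max_{v\in\mathcal S}\Big\{\kappa\,\delta\big(u_{ik},\xi(v)\big)-\delta\big(u_{i,k-1},p(v)\big)\Big\},
$$

and let $h=0$ for the empty observation. The loss is

$$
f(x,z)=\frac12\operatorname{dist}(x,\Theta_0)+\sqrt{\frac b{8d}}\;h(x,z).
$$

The function $h$ is a maximum of affine functions of $x$, each with gradient norm at most $\sqrt{2d/b}$. Thus $f$ is convex and $1$-Lipschitz. Its second term is $1/2$-Lipschitz, so projecting onto $\Theta_0$ never increases the loss. We may therefore assume that $\hat x\in\Theta_0$.

To choose $P$, draw an independent hidden path $(s_{ik})_k$ for each chain $i$. An observation has label $(i,k)$ with probability $q_k$, and is empty with the remaining probability. Given the paths and the label, the entries of its table are independent, and their laws depend only on the level and on the path of chain $i$. We will choose these laws, and numbers $\gamma_k$, so that the following conditions hold.

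- **(C1)** For label $(i,k)$, we have $\mathbb E\,\xi(s_{i,k-1})=\gamma_k\,p(s_{ik})$.
- **(C2)** For label $(i,k)$, we always have $\kappa\,\delta(p(s_{ik}),\xi(v))\le1-\zeta$ for every $v$.
- **(C3)** We have $J\sum_{k\le K}q_k\le1$, and $q_{k+1}=\kappa\gamma_kq_k$ for $1\le k\le K$. The last equation defines $q_{K+1}$.
- **(C4)** For each chain, with probability at least $9/10$ over the labels, the tables of that chain form an instance satisfying the hypotheses of Lemma 3.

In (C4), $Y_{jk}(v)$ collects the entries at $v$ of all tables that machine $j$ holds for level $k$ of the chain. We write $t_{jk}$ for the number of these tables.

**Lemma 4.** *Under (C1)–(C4),*

$$
\mathcal E_R\ge\frac{\sqrt d}{30K\sqrt b}\;q_{K+1}.
$$

*Proof.* Let $x^\circ\in\Theta_0$ have blocks $u_{ik}=p(s_{ik})$ and all other coordinates zero. At $x^\circ$, the term $v=s_{i,k-1}$ in the definition of $h$ is nonnegative. Every other term is nonpositive by (C2). So this term attains the maximum.

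For $x\in\Theta_0$, write $\delta_{ik}=\delta(u_{ik},p(s_{ik}))$. Bound $h(x,z)$ from below by the same term and use (C1). Given the paths and the label $(i,k)$, this yields

$$
\mathbb E\big[h(x,z)-h(x^\circ,z)\big]\ge\kappa\gamma_k\delta_{ik}-\delta_{i,k-1}.
$$

Multiply by $q_k$ and sum. By (C3) and $\delta_{i0}=0$, the sum telescopes:

$$
F(x)-\min_\Theta F\ge F(x)-F(x^\circ)\ge\sqrt{\frac b{8d}}\;q_{K+1}\sum_{i=1}^J\delta_{iK}.\tag{10}
$$

Now take $x=\hat x$ and fix a chain $i$. If $\delta_{iK}<1/4$, then $p(s_{iK})$ is the unique codeword nearest to $u_{iK}$, so machine 1 can recover $s_{iK}$.

Condition on all labels, and on the paths and tables of the other chains. These are independent of the path of chain $i$. By (C4) and Lemma 3, recovery has probability at most $1/10+1/10$. Hence $\mathbb E\delta_{iK}\ge1/5$.

Insert this and $J\ge d/(2Kb)$ into (10). The claimed bound holds on average over the paths, and therefore for at least one distribution $P$. ∎

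### Choice of the parameters

We use the Chernoff bound $\Pr(X\ge\tau)\le2^{-\tau}$, valid for a binomial variable $X$ and $\tau\ge6\,\mathbb EX$.

**Part (a).** Take $W=1$, so that $K=R+1$, and an alphabet of size $M=(4mKB)^{32}$. Let $\zeta=1/2$ and $\kappa=1/4$. Then $b\le17\ln M=O(\Lambda)$, and the hypothesis gives $d\ge Kb$. Set

$$
\lambda_k=(n/d)^{2^{1-k}},\qquad q_k=\frac{\lambda_k}{12000\,n},\qquad\gamma_k=\frac4{\sqrt{\lambda_k}} .
$$

For $k\le K$ we have $\lambda_k\ge(n/d)^{2^{-R}}\ge C\Lambda$, and hence $\gamma_k\le1$.

Unplanted entries are uniform on $\{-1,1\}^b$. The planted entry has independent sign coordinates with mean vector $\gamma_kp(s_{ik})$. This gives (C1).

Condition (C2) holds because $2\kappa=1-\zeta$. Condition (C3) follows from $\lambda_{k+1}=\sqrt{\lambda_k}$ and $JK\lambda_1\le n$.

For (C4), we compute

$$
\chi_{jk}=(1+\gamma_k^2)^{bt_{jk}}\le M^{17\gamma_k^2t_{jk}}.
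$$

This is at most $M^{1/6}$ when $t_{jk}\le\lambda_k/2000$. Since $\mathbb Et_{jk}=\lambda_k/12000$, the probability that some count exceeds its bound is at most $mK2^{-\lambda_K/2000}$. For large $C$ this is at most $1/10$.

Lemma 4 now gives

$$
\mathcal E_R\ge\frac{c\sqrt d}{R\sqrt\Lambda}\cdot\frac{\lambda_{K+1}}n=\frac{c\,\Psi_R}{R\sqrt\Lambda}.
$$

**Part (b).** Take $\mathcal A=\{0,1\}$, and choose $W=O(\Lambda)$ large enough that $M=2^W\ge(4mKB)^{32}$, where $K=(R+1)W$. Set

$$
\zeta=\frac1{2K},\qquad\kappa=1-\frac1K,\qquad\gamma_k=1,\qquad q_k=\frac{\kappa^{k-1}}{36n}.
$$

Then $b=O(K^2W)$. Thus $Kb=O(R^3\Lambda^4)$, and the hypothesis gives $d\ge Kb$.

A table is now specified by one bit $\omega(v)$ for each state $v$. This bit is uniform at unplanted entries and equals $\sigma_k$ at the planted entry. For $v=(v_1,\dots,v_W)$, put

$$
\xi(v)=p\big(v_2,\dots,v_W,\omega(v)\big).
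$$

The planted entry equals $p(s_{ik})$, which gives (C1). Every entry is a codeword and $\kappa(1+\zeta)\le1-\zeta$, which gives (C2). Condition (C3) holds because $JK\le d\le n$.

For (C4), represent the entries by their bits, so that $\chi_{jk}=2^{t_{jk}}$. The sum of $t_{jk}$ over $W$ consecutive levels is binomial with mean at most $W/36$. It exceeds $W/6$ with probability at most $M^{-1/6}$. So (6) fails with probability at most $mKM^{-1/6}\le1/10$.

Since $\kappa^K\ge1/4$, Lemma 4 gives

$$
\mathcal E_R\ge\frac{c\sqrt d}{nK^2\sqrt W}\ge\frac{c\sqrt d}{nR^2\Lambda^{5/2}}.\tag{11}
$$

If $(n/d)^{2^{-R}}\ge C\Lambda$, then part (a) already implies part (b). Otherwise $\Psi_R\le\sqrt{C\Lambda}\,\sqrt d/n$, and part (b) follows from (11). ∎
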